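# Learning and Control in Queueing Systems with Arbitrary Client Lifetimes and Unknown Service Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a platform with $J$ servers to which unlabeled clients bring unknown numbers of tasks with unknown payoffs. Hsu, Xu, Lin and Bell showed that a utility-guided algorithm is near-optimal when the number of tasks is geometric, the clients form finitely many classes, and service is deterministic. We prove that the geometric assumption can be dropped entirely, in a continuous-time version of their model with Poisson arrivals. The number of tasks may have any distribution with finite mean. Service times may be random, with bounded fourth moments and unknown client- and server-specific means in a known range.

Suppose that the capacity slack is $\varepsilon$ and that every client type brings at least $N\ge c_0J/\varepsilon^2$ tasks on average. For fixed load, slack and range, and a tuning parameter $V\ge2$, the time-averaged backlog is $O(V+J)$. The payoff gap is $O(Q+\sqrt{J/N})$ plus an explicit term that vanishes with the horizon. Here $Q=(I+J)\log V/V$ for $I$ client types. For an arbitrary population, $Q=J\log V/V$ when service rates are known and a modified utility is used, and $Q=(J/V)^{1/3}\log V$ in general. Lower bounds show that the orders $J/V$ and $\sqrt{J/N}$ are optimal in the worst case, and that with unknown rates the condition on $N$ is necessary up to a constant. The main tool is an inequality for processor sharing under arbitrary feedback control, proved by Wiener–Hopf factorization.

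## 1 Introduction

An online service platform learns about a client only while it serves her, and what it learns loses its value when she leaves. The number of tasks that she brings, which we call her *lifetime*, therefore governs both how much can be learned and how congestion builds up. An operator has little reason to trust any model of this quantity. Most clients may bring a few tasks while a small minority brings most of the work. Clients may also differ in how long their tasks take on each server.

Hsu, Xu, Lin and Bell [HXLB18] proposed an algorithm that needs no such model. It shares the servers among the clients present by maximizing a concave utility plus optimistic payoff estimates, and it keeps no other state. They bounded its payoff gap over a horizon $T$ by $O(1/V+\sqrt{\log N/N}+N(V+1)/T)$. Their proof, however, needs geometric lifetimes with a common mean $N$. Its constant contains $\sum_i1/\lambda_i$, where $\lambda_i$ is the load of class $i$, so it degrades as the population becomes diverse. Service must be deterministic, and random service and unknown service rates are left as open directions.

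**Our Contributions:** We show that the guarantee is almost insensitive to the client statistics. We work under the assumptions of Section 2: Poisson arrivals, divisible capacity, bounded mean service times and fourth moments, and mean lifetimes at least of order $J/\varepsilon^2$.

1. *Arbitrary lifetimes.* With finitely many types, the $1/V$ term survives for every lifetime distribution with finite mean, up to a factor $\log V$. A third moment removes this factor.
2. *Unknown service rates.* The same bound holds when each client has her own unknown service rate at each server. Learning then consumes a fraction $O(\sqrt{J/N})$ of capacity, and this order is unavoidable.
3. *No classes.* With known service rates, a modified utility gives a term $J\log V/V$ for every joint distribution of payoff vectors and lifetimes that meets these assumptions.

The main difficulty is the closed loop between learning and queueing. Congestion prices depend on the estimates and ages of all clients, and they determine how fast each client learns and leaves. Without memoryless lifetimes, the number of clients has no usable drift.

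We therefore make no attempt to describe the prices. We attach to each client a *shadow job* that is served on the oracle's server at the current price, and we use optimism to show that the client leaves before her shadow. We then prove that no nonanticipating price process can charge a Poisson stream of shadows much more than its time-averaged price (Theorem 4). This holds even if the price process sees the sizes of all jobs present.

Section 2 gives the model and Section 3 reviews related approaches. Section 4 presents the algorithm and main results, Section 5 the lower bounds, and Section 6 the proofs.

## 2 System Model

Time is continuous and the system starts empty. Clients arrive as a Poisson process of rate $\nu$. Each independently draws a type $\theta$ from an arbitrary distribution, together with a lifetime $S\in\{1,2,\dots\}$ that may depend on $\theta$. We assume that $\lambda=\nu\mathbb E[S]<\infty$ and that $\mathbb E[S\mid\theta]\ge N$ for all $\theta$.

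For each server $j$, a client has two i.i.d. sequences:

- positive service requirements, with mean $m_j(\theta)\in[1,M]$ and fourth moment at most $24M^4$;
- payoffs in $[0,1]$, with mean $C_j(\theta)$.

Given $\theta$, these sequences and $S$ are independent. Deterministic and exponential requirements are both allowed. The case $M=1$ is that of known service rates.

Server $j$ has capacity $\mu_j>0$. At time $t$ it works for client $l$ at rate $p^l_j(t)$, where $\sum_lp^l_j(t)\le\mu_j$, and interrupted work is resumed. When a task completes, the operator observes its requirement and its payoff. A client leaves at her $S$-th completion, and any work in progress for her at other servers is discarded. Simultaneous completions are processed one at a time. For exponential requirements, this simply says that tasks complete at rate $p^l_j/m_j$.

The operator knows only $M$ and the capacities. Let $n(t)$ be the number of clients present, and put $\bar n_T=\frac1T\int_0^T\mathbb E[n(t)]\,dt$. Let $R_T$ be the expected payoff per unit time over $[0,T]$. Equivalently, $TR_T$ is the expected sum of the means $C_j(\theta)$ over completed tasks.

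The benchmark is the oracle program of [HXLB18]. For a routing rule $\pi$ that sends a task of type $\theta$ to server $j$ with probability $\pi_j(\theta)$, put

$$R^\pi=\nu\,\mathbb E\Big[S\sum_j\pi_jC_j\Big],\qquad L^\pi_j=\nu\,\mathbb E[S\pi_jm_j],\qquad R^*=\sup\{R^\pi: L_j^\pi\le\mu_j\text{ for all }j\}. \tag{1}$$

Note that $R^*\le\lambda$. Our upper bounds assume that, for some $\varepsilon\in(0,1)$ and some routing rule $\pi^\circ$,

$$L_j^{\pi^\circ}\le(1-\varepsilon)\mu_j\ \text{ for all }j,\qquad\qquad N\ge c_0J/\varepsilon^2. \tag{2}$$

Throughout, $c,c_0,c_1$ are constants that depend only on $M$, and $c$ may change from line to line.

## 3 Related Approaches and Their Limitations

**Learning with Transient Clients:** The closest work is [HXLB18], from which we take the utility-guided program and the idea that fairness protects each client's rate of learning. Kim and Vojnović [KV21] extend that program to labeled jobs with bilinear rewards, again with geometric lifetimes. Both analyses use a quadratic function of the client counts, whose drift is tractable because departures occur at a rate proportional to service. Johari, Kamble and Kanoria [JKK21] find the sharp learning loss for a continuum of clients in steady state. They assume a known payoff matrix and lifetimes that are rarely much below their mean. The capacity consumed by learning types is studied in [MX18, BM19], with known class parameters.

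**Queue-Length Based Control:** Drift-plus-penalty methods [Nee10] combine well with optimism when job types are observed [LLSY20]. If they are applied to the number of unserved tasks, their drift bound contains $\mathbb E[S^2]$, which may be infinite here.

**Unknown Service Rates:** In queueing bandits [KSJS21, FLW23], the unknown rates belong to permanent, labeled queues, so they have to be learned only once. In our model every arrival brings new unknown rates.

**Flow-Level Bandwidth Sharing:** Utility-based sharing is exactly insensitive to job sizes only in special networks [BP03]. General sizes have been treated in fluid models [PTFA12], and phase-type sizes in heavy traffic [VZZ14, WMSY18]. These results involve neither payoffs nor learning. They also do not give the accuracy needed here. A payoff gap of order $1/V$ corresponds to an error of $O(1)$ clients in a population of order $V$.

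## 4 Dynamic Assignment with Online Learning under Arbitrary Lifetimes

### 4.1 The Utility-Guided Algorithm

We specify the utility $U$ by $U'(x)=\psi^{-1}(1/(Vx))$, where $\psi$ is one of the functions

$$\psi_1(P)=P,\qquad\qquad \psi_2(P)=\begin{cases}P,&0<P\le1,\\ \exp((P-1)/3),&1\le P\le3,\\ \exp(2/3)\,P/3,&P\ge3.\end{cases}$$

Both utilities are strictly concave, with $U'(0+)=\infty$. The choice $\psi_1$ gives $U(x)=\frac1V\log x$. With $M=1$, the program (4) below is then that of [HXLB18] with $\gamma=2$. The choice $\psi_2$ replaces the logarithm by an entropy over a middle range of rates.

**Algorithm 1.** At every arrival and every task completion:

*Step 1: Form optimistic estimates.* Suppose client $l$ has completed $D$ tasks, of which $k$ were at server $j$, with average requirement $\overline m$ and average payoff $\overline C$ there. If $k=0$, set $\hat m^l_j=\hat C^l_j=1$. Otherwise set $b(k,D)=(1+D/J)^{1/4}k^{-3/4}$ and

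$$\hat C^l_j=\min\{1,\overline C+b(k,D)\},\qquad \hat m^l_j=\min\{M,\max\{1,\overline m-b(k,D)\}\}. \tag{3}$$

*Step 2: Solve the concave program*

$$\max_{p\ge0}\ \sum_l\Big\{U(x_l)+\sum_j(\hat C^l_j-2)\frac{p^l_j}{\hat m^l_j}\Big\}\quad\text{subject to}\quad x_l=\sum_j\frac{p^l_j}{\hat m^l_j},\quad\sum_lp^l_j\le\mu_j. \tag{4}$$

*Step 3: Serve* at the rates $p^l_j$ until the next event.

The bonus $b$ follows the idea of MOSS [AB09], which saves a logarithm by shrinking the bonus of well-sampled arms.

### 4.2 Main Results

The first result bounds the backlog for any population.

**Theorem 1.** *Assume (2). With either utility, for all $V,T>0$,*

$$\bar n_T\le\frac{24M\lambda V+48J\log(24/\varepsilon)}{\varepsilon}.$$

For the payoff gap, define

$$\kappa=\sup_\theta\frac{\mathbb E[S^3\mid\theta]}{N^2\,\mathbb E[S\mid\theta]}\in[1,\infty],\qquad \ell=\min\{\kappa,\ \log(2+\lambda V/\varepsilon)\},\qquad \Theta_T=\nu\,\mathbb E\big[S\min\{1,SV/T\}\big].$$

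**Theorem 2.** *Assume (2). For all $V,T>0$, Algorithm 1 satisfies*

$$R^*-R_T\le c\Big(Q+\frac\lambda\varepsilon\sqrt{\frac JN}+\Theta_T\Big) \tag{5}$$

*in each of the following cases.*

*(a) There are $I$ types, either utility is used, and $Q=(I+J)\ell/V$.*

*(b) The population is arbitrary, $M=1$, the utility is given by $\psi_2$, and $Q=J\ell/(\varepsilon V)$.*

*(c) The population is arbitrary, either utility is used, and $Q=\lambda\ell\,\varepsilon^{-2}(J/(\lambda V))^{1/3}$.*

By dominated convergence, $\Theta_T\to0$ as $T\to\infty$. For geometric lifetimes with mean $N$, we have $\kappa\le6$ and $\Theta_T\le2\lambda NV/T$. Part (a) then has the three terms of [HXLB18], without the factors $\sum_i1/\lambda_i$ and $\sqrt{\log N}$. For Pareto lifetimes of index $\alpha\in(1,2)$ and mean $N$, whose variance is infinite, $\Theta_T=O(\lambda(NV/T)^{\alpha-1})$.

On its own model, [HXLB18] is stronger in its dependence on the slack: it needs no relation between $N$ and $\varepsilon$. It also bounds the backlog at each time, whereas we bound its time average.

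## 5 Lower Bounds

**Proposition 3.** *Let $N\ge J\ge2$ be integers. There are instances with at most $J$ types and exponential service requirements that have the following properties.*

*(i) $M=1$, the slack is $1/2$, lifetimes are geometric with mean $N$, and every policy has $R^*-R_T\ge\lambda(J-1)/(2\bar n_T+J-1)$ for all $T$.*

*(ii) $M=1$, the slack is $1/2$, $S\equiv N$, and every policy has $R^*-R_T\ge\frac{\lambda}{24}\sqrt{J/N}$ for all $T$.*

*(iii) $M=2$, the slack is any given $\varepsilon\le\frac1{30}\sqrt{J/N}$, $S\equiv N$, and $\mathbb E[n(T)]$ grows linearly under every policy.*

By (i), a backlog of order $\lambda V\ge J$ forces a gap of order $J/V$. For fixed $\varepsilon$ and $M$, the first term of (5) is thus optimal up to $\ell$ in case (b), and in case (a) with $I=O(J)$. By (ii) the second term is optimal, and by (iii) the condition on $N$ in (2) has the right order. The arguments are standard and are given in Appendix A.3.

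## 6 Proofs

### 6.1 Reformulation in Terms of Prices

Put $h(P)=P/\psi(P)$. On $[1,\infty)$, both choices of $\psi$ satisfy

$$\psi(1)=1,\qquad \psi(P)-P/3\text{ and }h(P)\text{ are nondecreasing},\qquad h\text{ is constant on }[3,\infty). \tag{6}$$

Let $q_j(t)\ge0$ be multipliers of the capacity constraints in (4), with $q=0$ when the system is empty. Primal and dual solutions are chosen by a fixed measurable rule. The KKT conditions give

$$x_l=\frac1{V\psi(P_l)},\qquad P_l=\min_j\{\hat m^l_jq_j+2-\hat C^l_j\}\ge1. \tag{7}$$

The minimum is attained at every $j$ with $p^l_j>0$, and $q_j=0$ unless server $j$ is full. We regard $P_l$ as the price that client $l$ pays per task. Writing $\mu\cdot q=\sum_j\mu_jq_j$ and summing over clients,

$$\sum_l(P_l-2)x_l=\mu\cdot q-\sum_{l,j}\hat C^l_j\frac{p^l_j}{\hat m^l_j},\qquad\qquad \mu\cdot q\le\sum_lP_lx_l\le\frac{h(3)\,n(t)}V. \tag{8}$$

In particular, $\sup_{t\le T}q_j(t)$ has all moments, since $n(t)$ is at most the number of arrivals.

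### 6.2 Handling Arbitrary Lifetimes

This subsection concerns one stream of jobs and does not refer to Algorithm 1.

Jobs arrive on $[0,T]$ as a Poisson process of rate $\nu$, with i.i.d. marks $(s,a)$. The *size* $s>0$ has finite mean, and the *weight* $a$ lies in $(0,1]$. The filtration $\mathcal F_t$ contains the arrivals and marks up to time $t$ and is independent of later ones.

A controller chooses an adapted, piecewise constant process $g(t)\ge-1$ with $\mathbb E\sup_tg(t)^2<\infty$. All jobs present age at the common speed $1/(V\chi(g(t)))$, where

$$\chi:[-1,\infty)\to[1,\infty),\qquad\chi(0)\le2,\qquad\chi(y)-y/6\text{ is nondecreasing}. \tag{9}$$

A job leaves when its age reaches its size. Let $\Lambda(t)$ be the speed times the total weight of the jobs present, and let $\rho=\nu\mathbb E[as]$. Let $X$ have density $f(z)=\nu\mathbb E[a1_{\{s>z\}}]/\rho$ on $[0,\infty)$, and put $\bar F(r)=\mathbb P\{X>r\}$.

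**Theorem 4.** *For every such controller and every $\delta\in(0,1/2]$,*

$$\mathbb E\int_0^Tg\,(\Lambda-\rho)\,dt\le\delta\rho\,\mathbb E\int_0^T|g|\,dt+\frac{3T\mathcal L}{2V}+2\nu\,\mathbb E[as\min\{sV,T\}], \tag{10}$$

*where*

$$\mathcal L=\mathbb E\min\Big\{\frac1\delta,\ \frac{16}{\bar F(X)},\ 32(1+2f(0)X)^2\Big\}\le16\log(3/\delta).$$

The controller would like to set a high price when many jobs are present. The proof shows that varying the price costs it a Dirichlet form, and that this cost covers almost all it can gain from random fluctuations. For $v\in L^2(\mathbb R)$, the form is

$$\mathcal E(v)=\int_0^\infty f(z)\int_{\mathbb R}v(\sigma)\big(v(\sigma)-v(\sigma+z)\big)\,d\sigma\,dz\ \ge0 .$$

We need a factorization of $\mathcal E$ that looks only into the past, as in Wiener's prediction theory. It is proved in Appendix A.1.

**Lemma 5.** *There is a measure $H$ on $(0,\infty)$ of mass $1-\sqrt\delta$ such that*

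$$\|v-H*v\|_2^2=(1-\delta)\mathcal E(v)+\delta\|v\|_2^2\qquad\text{for all }v\in L^2(\mathbb R).$$

*Let $W=\sum_{k\ge0}H^{*k}$ and $W(r)=W((-\infty,r])$. Then, for $r\ge0$,*

$$W(r)^2\le\min\{1/\delta,\ 16/\bar F(r),\ 32(1+2f(0)r)^2\}.$$

*Proof of Theorem 4.* The bound on $\mathcal L$ holds because $\bar F(X)$ is uniform on $[0,1]$.

**Step 1: Time change.** We use the classical time change for processor sharing (see, e.g., [Gri92]). Let

$$\tau(t)=\int_0^t\frac{dt'}{V\chi(g(t'))}.$$

This process is adapted, continuous and strictly increasing, and $\tau(T)\le T/V$. Define $v(\tau(t))=g(t)$ and $u(\tau(t))=V\chi(g(t))$ for $0\le t<T$, and set $u=v=0$ outside $[0,\tau(T))$. Then $dt=u(\sigma)\,d\sigma$.

A job with arrival time $t$ and mark $(s,a)$ contributes

$$\Phi(t,s,a)=a\int_{\tau(t)}^{\tau(t)+s}v(\sigma)\,d\sigma$$

to $\int_0^Tg\Lambda\,dt$. Let $\widetilde{\mathcal N}$ be the point measure of marked arrivals minus its intensity measure. Integrating $\Phi$ against the intensity measure gives $\rho\int f(z)\int u(\sigma)v(\sigma+z)\,d\sigma\,dz$. Hence, on every sample path,

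$$\int_0^Tg\,(\Lambda-\rho)\,dt=\rho\int_0^\infty f(z)\int u(\sigma)\big(v(\sigma+z)-v(\sigma)\big)\,d\sigma\,dz+\int\Phi\,d\widetilde{\mathcal N}. \tag{11}$$

The last term need not have mean zero, because $\Phi(t,\cdot)$ depends on the future.

**Step 2: The cost of varying the price.** The function $\chi_1(y)=\chi(y)-\chi(0)-y/6$ is nondecreasing and vanishes at $0$. On all of $\mathbb R$,

$$u/V=\chi(0)1_{[0,\tau(T))}+v/6+\chi_1(v).$$

We insert the three summands into (11). For the first, $v\ge-1$ gives

$$\int_0^{\tau(T)}\big(v(\sigma+z)-v(\sigma)\big)\,d\sigma=-\int_0^{\min\{z,\tau(T)\}}v(\sigma)\,d\sigma\le\min\{z,T/V\}.$$

The second summand yields $-\mathcal E(v)/6$. For the third, $\chi_2(y)=\int_0^y\chi_1$ is convex, so

$$\chi_1(v(\sigma))\big(v(\sigma+z)-v(\sigma)\big)\le\chi_2(v(\sigma+z))-\chi_2(v(\sigma)).$$

The right side integrates to zero over $\sigma$. The first term on the right of (11) is therefore at most

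$$2\nu\,\mathbb E[as\min\{sV,T\}]-\frac{\rho V}6\mathcal E(v). \tag{12}$$

**Step 3: The gain from fluctuations.** Put $w=v-H*v$, so that $v=W*w$. The function $w$ is bounded and integrable, and it vanishes on $(-\infty,0)$. We can write $\Phi=\Phi_0+\Phi_1$, where

$$\Phi_0=a\int_0^{\tau(t)}w(\sigma)\big[W(\tau(t)+s-\sigma)-W(\tau(t)-\sigma)\big]d\sigma,\qquad \Phi_1=a\int_{\tau(t)}^\infty w(\sigma)W(\tau(t)+s-\sigma)\,d\sigma .$$

Since $H$ lives on $(0,\infty)$, the values of $w$ before $\tau(t)$ are determined by $\mathcal F_t$. Thus $\Phi_0$ is adapted and continuous in $t$, and hence predictable. It is bounded by $2\delta^{-1/2}(T/V)\sup|g|$. It follows that $\mathbb E\int\Phi_0\,d\widetilde{\mathcal N}=0$.

By Fubini's theorem, $\int\Phi_1\,d\widetilde{\mathcal N}=\int w(\sigma)Z(\sigma)\,d\sigma$, where

$$Z(\sigma)=\int a\,1_{\{\tau(t)\le\sigma\}}W(\tau(t)+s-\sigma)\,d\widetilde{\mathcal N}.$$

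For each fixed $\sigma$, this integrand is bounded and predictable. Apply the isometry for compensated Poisson integrals and integrate over $\sigma$. The random shift $\tau(t)$ drops out, and we obtain

$$\mathbb E\|Z\|_2^2=\nu T\,\mathbb E\Big[a^2\int_0^sW(r)^2dr\Big]\le\rho T\,\mathbb E[W(X)^2]\le\rho T\mathcal L. \tag{13}$$

By Lemma 5,

$$\int wZ\le\frac{\rho V}6\|w\|_2^2+\frac3{2\rho V}\|Z\|_2^2\le\frac{\rho V}6\mathcal E(v)+\frac{\delta\rho V}6\|v\|_2^2+\frac3{2\rho V}\|Z\|_2^2 .$$

The Dirichlet form cancels against (12). Finally, (9) gives $\chi(y)\ge(y+7)/6\ge|y|/6$, so

$$\frac V6\|v\|_2^2=\int_0^T\frac{g^2}{6\chi(g)}\,dt\le\int_0^T|g|\,dt.$$

Taking expectations in (11) and using (13) proves (10). □

### 6.3 Handling Uncertain Payoffs and Service Rates

Fix a routing rule $\pi$. For the analysis, give each client a *label* $j^*$ drawn from $\pi(\theta)$, independently of everything else given $\theta$. Her *data* consist of $\theta$, $S$, $j^*$ and her entire sequences of requirements and payoffs. Let $\mathcal F_t$ contain the arrival times and data of all clients who have arrived by time $t$. The prices are adapted to this filtration.

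Let $D_l(t)$ be the number of completed tasks of client $l$, and $Y_l(t)$ the sum of their mean payoffs. Integrals for a client start at her arrival. The next lemma is proved in Appendix A.2.

**Lemma 6.** *Let $N\ge J$. For each client there are a process $e_l(t)\ge0$ and a number $\Xi_l\ge0$ with the following properties. The number $\Xi_l$ depends only on her data. Whatever service she receives, while she is present,*

$$\hat m^l_{j^*}\le m_{j^*}+e_l,\qquad\hat C^l_{j^*}\ge C_{j^*}-e_l, \tag{14}$$

*and at all times $t$ up to and including her departure,*

$$\Big|\int^tx_l-D_l(t)\Big|\le\Xi_l,\qquad\int^te_lx_l\le\Xi_l,\qquad\int^t\sum_j\hat C^l_j\frac{p^l_j}{\hat m^l_j}\le Y_l(t)+\Xi_l. \tag{15}$$

*Moreover, $\mathbb E[2\Xi_l\mid\theta,j^*]\le\zeta\,\mathbb E[S\mid\theta]$, where $\zeta=c_1\sqrt{J/N}$ and $c_1\ge1$.*

We take $c_0=64c_1^2$ in (2), so that $\zeta\le\varepsilon/8$. Put $S'=S+2\Xi$. These inflated lifetimes are i.i.d. and unaffected by congestion, which is how we separate learning from queueing. The rest of the proof uses no other property of the estimates, apart from their ranges.

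**Lemma 7.** *Let $P^*(t)\ge m_{j^*}q_{j^*}(t)+2-C_{j^*}$ and $x^\circ=1/(V\psi(P^*))$. While client $l$ is present,*

$$x^\circ\le(1+e_l)x_l,\qquad\int^tx^\circ<S',\qquad P_lx_l\le P^*x^\circ+3e_lx_l .$$

*Proof.* Since $m_{j^*}\ge1$ and $2-C_{j^*}\ge1$, (7) and (14) give $P_l\le(1+e_l)P^*$. As $h$ is nondecreasing, $\psi(P_l)\le(1+e_l)\psi(P^*)$, which is the first claim. By (15), $\int^tx^\circ\le D_l+2\Xi_l<S'$.

If $P_l\le P^*$ or $P^*\ge3$, then $h(P_l)\le h(P^*)$ by (6). Otherwise,

$$h(P_l)-h(P^*)\le\frac{P_l-P^*}{\psi(P_l)}\le\frac{3e_l}{\psi(P_l)}.$$

Dividing by $V$ gives the last claim. □

### 6.4 Proof of Theorem 1

Draw the labels from $\pi^\circ$. Give a client with label $j$ a shadow job of size $m_jS'$ and weight $1$. The shadows with label $j$ form one stream as in Section 6.2, with $g_j=q_j+1$ and $\chi(y)=\psi(y+2)$. Its load satisfies $\rho_j\le(1+\zeta)(1-\varepsilon)\mu_j$, and $\sum_j\rho_j\le2M\lambda$.

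Apply Lemma 7 with $P^*=m_j(q_j+3)$. Since $\psi$ is linear on $[3,\infty)$, the shadow ages at speed $m_jx^\circ$, and it is therefore present whenever the client is. Each shadow present contributes $h(3)/V$ to $(g_j+2)\Lambda_j$. Hence

$$B:=\frac{h(3)}V\,\mathbb E\int_0^Tn\,dt\le\sum_j\mathbb E\int_0^T(g_j+2)\Lambda_j\,dt .$$

Use (10) with $\delta=\varepsilon/8$. Its last term is at most $2\rho_jT$, and $\mathbb E\int_0^T\Lambda_j\,dt\le\rho_jT$. Also $(1+\delta)\rho_j\le(1-\varepsilon/2)\mu_j$. We obtain

$$B\le\Big(1-\frac\varepsilon2\Big)\mathbb E\int_0^T\mu\cdot q\,dt+12M\lambda T+\frac{24JT\log(24/\varepsilon)}V .$$

By (8), $\mathbb E\int_0^T\mu\cdot q\,dt\le B<\infty$. Rearranging and using $h(3)\ge1$ completes the proof. □

### 6.5 Proof of Theorem 2

We may assume that $\lambda V\ge8$ in cases (a) and (b), and that $\lambda V\ge512J$ in case (c). Otherwise (5) follows from $R^*\le\lambda$. Set

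$$\delta=\max\{\zeta,\ \varepsilon/(\lambda V)\}\ \text{ in (a) and (b)},\qquad\delta=\max\{\zeta,\ \varepsilon(J/(\lambda V))^{1/3}\}\ \text{ in (c)}.$$

In all cases, $\zeta\le\delta\le\varepsilon/8$ and $\delta\ge\varepsilon/(\lambda V)$.

**A General Bound.** In each case we will divide the shadows into $K$ streams. Stream $k$ has a control $g_k$ and a function $\chi_k$ satisfying (9). A client's type and label determine her stream $k$, a weight $a\in[1/2,1]$, a constant $d\ge0$, and a process $P^*$ as in Lemma 7. Her shadow has size $S'/a$. With $x^*=a/(V\chi_k(g_k))$, these choices will satisfy

$$x^*\le x^\circ,\qquad P^*x^\circ\le(g_k+2+d)\,x^*. \tag{16}$$

We first derive what follows from (16). The shadow leaves when $\int x^*$ reaches $S'$, so by Lemma 7 it stays at least as long as the client. Set $x_l$ and $x^*$ to zero after the respective departures.

We have $\int^T(x^*-x_l)\le3\Xi_l$. If the client is present at $T$, this follows from $x^*\le(1+e_l)x_l$ and (15). If she has left, it follows from $\int^Tx^*\le S+2\Xi_l$ and $\int^Tx_l\ge S-\Xi_l$. Since $g_k+2+d\ge0$, Lemma 7 and (16) now give

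$$\int^T(P_l-2)x_l\le\int^Tg_kx^*+dS'+9\Xi_l .$$

Sum over the clients who arrive by $T$, and use (8) and the last bound in (15):

$$\sum_lY_l(T)\ge\int_0^T\Big(\mu\cdot q-\sum_kg_k\Lambda_k\Big)dt-\sum_l(d_lS'_l+10\,\Xi_l). \tag{17}$$

We apply Theorem 4 to each stream. The loads are $\rho_k=\nu\mathbb E[S';\text{stream }k]$, and $\sum_k\rho_k\le2\lambda$. To bound the error terms, we use the fact that either $S'\le2S$ or $S'\le2(S'-S)$. This shows that the last terms of (10) sum to at most $cT(\Theta_T+\zeta\lambda)$.

Next, $\mathcal L\le16\log(3\lambda V/\varepsilon)$ for every stream. Also $f(0)=\mathbb E[a]/\mathbb E[S']\le1/N$, with expectations conditional on the stream. The same dichotomy gives

$$\mathcal L\le\frac{\mathbb E\big[S'\min\{1/\delta,\,32(1+4S'/N)^2\}\big]}{\mathbb E[S']}\le\frac{2\zeta}\delta+\frac{64\,\mathbb E[S(1+8S/N)^2]}{\mathbb E[S]}\le c\kappa .$$

Thus $\mathcal L\le c\ell$. Taking expectations in (17) yields

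$$R_T\ge\frac1T\,\mathbb E\int_0^TA(t)\,dt-c\Big(\frac{K\ell}V+\zeta\lambda+\Theta_T\Big), \tag{18}$$

where

$$A(t)=\mu\cdot q-\sum_k\rho_k\big(g_k+\delta|g_k|\big)-\nu\,\mathbb E[dS'].$$

It remains to choose the streams so that $A(t)$ is nearly $R^*$ or more, whatever the prices are.

**Cases (a) and (c).** Mix a nearly optimal rule in (1) with $\pi^\circ$, giving $\pi^\circ$ weight $3\delta/\varepsilon$. This produces a rule $\pi$ with

$$L^\pi_j\le(1-3\delta)\mu_j,\qquad R^\pi\ge R^*-4\delta\lambda/\varepsilon .$$

In case (a), replace $\pi$ by a basic optimal solution of the linear program with these reduced capacities. It has at most $I+J$ positive entries. Put $m^+=m_{j^*}$ and $C^-=C_{j^*}$. In case (c), obtain $m^+$ by rounding $m_{j^*}$ up, and $C^-$ by rounding $C_{j^*}$ down, to multiples of $\delta$.

The streams are the values of $(j^*,m^+,C^-)$. Thus $K\le I+J$ in case (a), and $K\le cJ/\delta^2$ in case (c). Take

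$$g_k=m^+q_{j^*}-C^-,\qquad P^*=g_k+2,\qquad\chi_k(y)=\psi(y+2),\qquad a=1,\qquad d=0 .$$

Then (9) holds, and (16) holds with equality. Since $m^+\le(1+\delta)m_{j^*}$ and $\zeta\le\delta$,

$$A(t)\ge\big[1-(1+\delta)^3(1-3\delta)\big]\,\mu\cdot q+R^\pi-4\delta\lambda\ge R^*-8\delta\lambda/\varepsilon .$$

Substituting this, and the values of $\delta$ and $K$, into (18) proves (a) and (c).

**Case (b).** Here $\psi_2$ turns a difference in payoff into a constant factor in speed. Shadows with different payoffs can therefore share a stream, with no rounding loss at moderate prices.

Let $q_{\min}=\min_jq_j$. If $q_j>0$, some client uses server $j$. Since $\hat m\equiv1$, (7) then shows that

$$q_j\le q_{\min}+1\qquad\text{for all }j. \tag{19}$$

Let $\pi$ be any feasible rule in (1), and put $\Delta=1/\lceil8/\varepsilon\rceil$. For a client with label $j$, obtain $C^+$ by rounding $C_j$ up to a multiple of $\Delta$. The streams are the values of $(j,C^+)$, so $K\le10J/\varepsilon$. Take

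$$d=C^+-C_j,\qquad a=\exp(-d/3),\qquad P=q_j+2-C^+,\qquad P^*=P+d,$$

$$g_k=P-2+\Delta(q_j-1)_+=P-2+\Delta(P-3+C^+)_+ .$$

As a function of $P\ge1$, $g_k$ has slope between $1$ and $2$, and it equals $P-2$ for $P\le2$. The relation $\chi_k(g_k)=\psi_2(P)$ therefore defines a function satisfying (9).

To check (16), note that $(\log\psi_2)'(y)=\min\{1/3,1/y\}$ for $y>1$. Hence

$$1\le\frac{x^\circ}{x^*}=\exp\int_P^{P^*}\Big(\frac13-\frac1y\Big)_+dy\le\exp\frac{d(P^*-3)_+}{3P^*}\le1+\frac{d(P^*-3)_+}{P^*}.$$

As $d\le\Delta$ and $P^*-3\le q_j-1$, this gives (16).

In $A(t)$, the term $\nu\mathbb E[dS']$ exactly undoes the rounding of the payoffs. By (19), $(q_j-1)_+\le q_{\min}$ and $|g_k|\le2(q_{\min}+1)$. Therefore

$$A(t)\ge R^\pi+\sum_j(\mu_j-L^\pi_j)q_j-(\zeta+4\delta)\lambda(q_{\min}+1)-2\Delta\lambda q_{\min}.$$

Since $M=1$, we have $\sum_jL^\pi_j=\lambda\le(1-\varepsilon)\sum_j\mu_j$. The sum over $j$ above is thus at least $\varepsilon\lambda q_{\min}$. Because $\zeta+4\delta+2\Delta\le\varepsilon$, it follows that $A(t)\ge R^\pi-5\delta\lambda$. Substituting into (18) and taking the supremum over $\pi$ proves (b). □

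## 7 Conclusion

Under Poisson arrivals and condition (2), utility-guided assignment does not depend on memoryless clients. With finitely many types, its tradeoff between payoff and backlog holds for all finite-mean lifetimes up to a logarithm, even when service rates must be learned for each client. With known rates, a change of utility removes the need for classes as well.

We do not know whether the logarithm is necessary for Algorithm 1. We also do not know whether the rate in Theorem 2(c), for a continuum of unknown service rates, can be brought close to $1/V$. Our use of Poisson arrivals is substantial, and time-varying client statistics would require further ideas.

## References

[AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[ACBFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

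[BG02] R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 48(5), 2002.

[BM19] K. Bimpikis and M. G. Markakis. Learning and hierarchies in service systems. *Management Science*, 65(3), 2019.

[BP03] T. Bonald and A. Proutière. Insensitive bandwidth sharing in data networks. *Queueing Systems*, 44, 2003.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

[FLW23] D. Freund, T. Lykouris, and W. Weng. The transient cost of learning in queueing systems. arXiv:2308.07817.

[Gri92] S. Grishechkin. On a relationship between processor-sharing queues and Crump–Mode–Jagers branching processes. *Advances in Applied Probability*, 24, 1992.

[HXLB18] W.-K. Hsu, J. Xu, X. Lin, and M. R. Bell. Integrate learning and control in queueing systems with uncertain payoffs. Technical report, Purdue University, 2018. Journal version: *Operations Research*, doi:10.1287/opre.2021.2100.

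[JKK21] R. Johari, V. Kamble, and Y. Kanoria. Matching while learning. *Operations Research*, 69(2), 2021.

[Kin62] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

[KMR13] M. Kwaśnicki, J. Małecki, and M. Ryznar. Suprema of Lévy processes. *Annals of Probability*, 41, 2013.

[KSJS21] S. Krishnasamy, R. Sen, R. Johari, and S. Shakkottai. Learning unknown service rates in queues: A multiarmed bandit approach. *Operations Research*, 69(1), 2021.

[KV21] J.-h. Kim and M. Vojnović. Learning to schedule in parallel-server queues with stochastic bilinear rewards. arXiv:2112.06362.

[LLSY20] X. Liu, B. Li, P. Shi, and L. Ying. POND: Pessimistic-optimistic online dispatching. arXiv:2010.09995.

[MX18] L. Massoulié and K. Xu. On the capacity of information processing systems. *Operations Research*, 66(2), 2018.

[Nee10] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

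[PTFA12] F. Paganini, A. Tang, A. Ferragut, and L. Andrew. Network stability under alpha fair bandwidth allocation with general file size distribution. *IEEE Transactions on Automatic Control*, 57(3), 2012.

[VZZ14] M. Vlasiou, J. Zhang, and B. Zwart. Insensitivity of proportional fairness in critically loaded bandwidth sharing networks. arXiv:1411.4841.

[WMSY18] W. Wang, S. T. Maguluri, R. Srikant, and L. Ying. Heavy-traffic insensitive bounds for weighted proportionally fair bandwidth sharing policies. arXiv:1808.02120.

## A Appendix

### A.1 Proof of Lemma 5

Let $G$ be the law with density $f(|z|)/2$. Consider the random walk with step law $G$, killed with probability $\delta$ before each step. Let $H$ be the defective law of its first position in $(0,\infty)$. Write $\check H$ for the reflection of $H$, and $\iota$ for the unit mass at $0$. Since $G$ is symmetric and has no atoms, the Wiener–Hopf factorization [Fel71, Section XVIII.3] reads

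$$\iota-(1-\delta)G=(\iota-H)*(\iota-\check H). \tag{20}$$

Comparing total masses shows that $H$ has mass $1-\sqrt\delta$, so $W(r)\le\delta^{-1/2}$. Convolving (20) with $v$ and taking the inner product with $v$ gives the norm identity.

The remaining bounds are of a kind familiar from fluctuation theory (compare [KMR13]). Convolve (20) with the reflection $\check W$ and restrict to $(0,\infty)$. This gives $H=(1-\delta)G*\check W$ there, and so

$$H((r,\infty))=\frac{1-\delta}2\int\bar F(r+y)\,W(dy)\ge\frac14W(r)\bar F(2r).$$

On the other hand, $W(r)\le\sum_kH((0,r])^k\le1/H((r,\infty))$. Hence $W(r)^2\le4/\bar F(2r)$.

A renewal function is subadditive, so $W(r)^2\le4W(r/2)^2\le16/\bar F(r)$. Since $f$ is nonincreasing, $r_0=1/(2f(0))$ satisfies $\bar F(r_0)\ge1/2$, and thus $W(r_0)^2\le32$. Subadditivity gives $W(r)\le(1+r/r_0)W(r_0)$, which is the last bound. □

### A.2 Proof of Lemma 6

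Condition on $(\theta,S,j^*)$ and drop the index $l$. Put $\eta=(1+S/J)^{-1/2}$. Then $J$, $\eta S$ and $\sqrt{JS}$ are all at most $J/\eta$, and $J/\eta\le J+\sqrt{JS}$.

Let $E_{jk}$ be the $k$-th requirement at server $j$ divided by $m_j$. Let $\xi_{jk}$ be the larger of the absolute errors of the two sample means after $k$ tasks at server $j$. The fourth-moment assumption and Doob's inequality give

$$\mathbb E\max_{k\le i<2k}\xi_{ji}^4\le ck^{-2}. \tag{21}$$

**Service Noise.** Let $\Gamma_j(t)=\int^tp_j/m_j$, and let $k_j(t)$ be the number of completions at server $j$. Then $\Gamma_j$ lies between the $k_j$-th and the $(k_j+1)$-th partial sums of the $E_{jk}$. Hence

$$\sum_j|\Gamma_j-k_j|\le\Xi_1:=2J+\eta S+\sum_j\sup_{n\ge0}\Big(\Big|\sum_{k\le n}(E_{jk}-1)\Big|-\eta n\Big).$$

Kingman's bound [Kin62] states that a random walk with drift $-\eta$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\eta)$. Thus $\mathbb E\Xi_1\le cJ/\eta$.

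**Estimation Error.** Put $d_{j0}=M$, and $d_{jk}=\xi_{jk}+b(k,S)$ for $k\ge1$. While $k_j=k$, both $|\hat C_j-C_j|$ and $|m_j/\hat m_j-1|$ are at most $d_{jk}$. Moreover,

$$\sum_j\int d_{jk_j}\,d\Gamma_j\le\Xi_2:=2\eta(S+\Xi_1)+\sum_j\sum_{k\ge0}E_{j,k+1}(d_{jk}-2\eta)_+ .$$

We have $b(k,S)=\eta^{-1/2}k^{-3/4}$. This is at most $\eta$ for $k\ge\eta^{-2}$, and its sum over $k\le\eta^{-2}$ is at most $4/\eta$. By (21),

$$\mathbb E(\xi_{jk}-\eta)_+\le c\min\{k^{-1/2},\ k^{-2}\eta^{-3}\},$$

which sums over $k$ to at most $c/\eta$. Since $E_{j,k+1}$ has mean one and is independent of $d_{jk}$, we obtain $\mathbb E\Xi_2\le cJ/\eta$.

Now $\int^tx=\sum_j\int(m_j/\hat m_j)\,d\Gamma_j$. The first and third bounds in (15) therefore hold with errors $\Xi_1+\Xi_2$ and $\Xi_1+2\Xi_2$, respectively.

**Failures of Optimism.** Define

$$e(D)=\min\Big\{M,\ \sup_{k\ge1}\big(\xi_{j^*k}-b(k,D)\big)_+\Big\},$$

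and let $e_l(t)=e(D_l(t))$. Then (14) holds by (3), and $e(D)$ is nonincreasing in $D$. We have $m_j/\hat m_j\le M$ and $\sum_j\Gamma_j(t)\le D_l(t)+\Xi_1$. Summation by parts gives

$$\int^te_lx\le\Xi_3:=M^2\Xi_1+M\sum_{D=0}^{S-1}e(D).$$

Put $y=1+D/J$, and split the supremum over $k$ into blocks $2^r\le k<2^{r+1}$. When $2^r<y$, use $(\xi-b)_+\le\xi^4/b^3$. Otherwise use $(\xi-b)_+\le\xi$. By (21),

$$\mathbb E\,e(D)\le c\sum_{2^r<y}y^{-3/4}2^{r/4}+c\sum_{2^r\ge y}2^{-r/2}\le cy^{-1/2}\le c\sqrt{\frac J{D+1}}.$$

Hence $\mathbb E\Xi_3\le cJ/\eta$.

Take $\Xi=\Xi_1+2\Xi_2+\Xi_3$. It depends only on the client's data, and its conditional mean is at most $c(J+\sqrt{JS})$. Averaging over $S$ with Jensen's inequality, and using $\mathbb E[S\mid\theta]\ge N\ge J$, completes the proof. □

### A.3 Proof of Proposition 3

**Part (i).** This is a cost–delay tradeoff in the spirit of [BG02]. Take $J-1$ equally likely types, and put $\lambda'=\lambda/(J-1)$. For $i<J$, server $i$ has capacity $\lambda'$ and pays $1$ for type $i$. Server $J$ has capacity $\lambda$. All other payoffs are zero, so $R^*=\lambda$.

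Fix a type $i$. Let $y_k$ be the time-averaged probability that exactly $k$ clients of this type are present. Let $o_k$ be the time-averaged expectation, on that event, of the capacity of server $i$ that is not given to type $i$. Then $\lambda'y_0=o_0$.

Downcrossings from $k+1$ to $k$ never outnumber upcrossings. By memorylessness, this gives $\lambda'y_{k+1}-o_{k+1}\le\lambda'y_k$. Thus $y_k\le G_i/\lambda'$ for all $k$, where $G_i=\sum_ko_k$.

A distribution on $\{0,1,\dots\}$ with all masses at most $y$ has mean at least $(1/y-1)/2$. Hence $G_i\ge\lambda'/(2B_i+1)$, where $B_i$ is the time-averaged backlog of type $i$. Since $\sum_iG_i=R^*-R_T$ and $\sum_iB_i=\bar n_T$, Jensen's inequality proves (i).

**Parts (ii) and (iii).** We use the argument of [ACBFS02]. Put $\Delta=\frac16\sqrt{J/N}$. Each client has one uniformly random *special* server.

- In (ii), payoffs are Bernoulli, with mean $\frac12+\Delta$ at the special server and $\frac12$ elsewhere. Capacities are $2\lambda/J$.
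- In (iii), mean requirements are $1$ at the special server and $1+\Delta$ elsewhere. Payoffs are zero, capacities are $1$, and $\lambda=(1-\varepsilon)J$.

Fix a client, and condition on the arrival times and on all other clients' data. Let $k_i$ count her completions at server $i$ by time $T$. Write $\mathbb P_i$ for the law of the observations when server $i$ is special, and $\mathbb P_0$ for the law when none is.

The divergence of $\mathbb P_0$ from $\mathbb P_i$ is $\mathbb E_0[k_i]$ times $-\frac12\log(1-4\Delta^2)$ in (ii), and $\mathbb E_0[k_i]$ times $\Delta-\log(1+\Delta)$ in (iii). Both factors are at most $J/(8N)$. Since $\sum_ik_i\le N$, the inequalities of Pinsker and Jensen give

$$\frac1J\sum_i\mathbb E_i[k_i]\le\frac NJ+N\sqrt{\frac J{16N}\cdot\frac NJ}\le\frac{3N}4 .$$

In (ii), this yields $R_T\le\lambda(\frac12+\frac34\Delta)$, whereas $R^*=\lambda(\frac12+\Delta)$.

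In (iii), the expected work spent on a client with $D$ completions is at least $(1+\Delta)\mathbb E[D]-\frac34\Delta N$. The total work by time $T$ is at most $JT$. The expected number of unfinished tasks is therefore at least

$$\frac{\lambda(1+\Delta/4)-J}{1+\Delta}\,T .$$

The coefficient of $T$ is positive when $\varepsilon\le\Delta/5$. Each client holds at most $N$ tasks, so $\mathbb E[n(T)]$ grows linearly. □
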